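# On the precision threshold for inference about first-order probabilistic relational models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the probability of a fixed first-order sentence can be computed in time polynomial in the domain size $n$, when ground atoms are independent and each relation has a fixed rational probability in $(0,1)$. For every $k\ge 3$ and every relational vocabulary with a symbol of arity at least two, we determine a threshold $\theta<1$. Every $k$-variable sentence can be evaluated in polynomial time with absolute error $\theta^n$. For every $q<\theta$, achieving error $q^n$ is $\#\mathrm P_1$-hard for some $k$-variable sentence without equality. Moreover, if NETIME $\neq$ ETIME, some $k$-variable sentence with equality always has probability either $0$ or at least $q^n$, and the two cases cannot be distinguished in polynomial time. For three variables and one uniformly random binary relation, $\theta=29/30$. These results strengthen Jaeger's lower bound for systems with first-order conditioning.

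*Keywords:* Lifted inference; Approximate inference; First-order logic; Zero-one laws

## 1. Introduction

A probabilistic relational model describes a distribution on relational structures for every finite domain. In a basic kind of model, some relations are filled in by independent coin tosses and others are derived from them by rules such as

$$\mathsf{linked}(x,y)\leftarrow E(x,z),E(z,y),\qquad \mathsf{alarm}\leftarrow\neg\mathsf{linked}(x,y).$$

A query then asks for the probability of a first-order sentence. If $E$ is uniformly random on $n$ elements, the probability of $\mathsf{alarm}$ is $(3/4)^n$ up to a polynomial factor. Such an event is too rare to be sampled efficiently, and an estimate of its probability is informative only if the error is exponentially small.

Jaeger [7] showed that, if NETIME $\neq$ ETIME, every representation system with first-order conditioning contains a model for which positivity of a query probability cannot be decided in time polynomial in $n$. His reduction guarantees only that a positive probability is at least that of a single structure, namely $2^{-\Theta(n^r)}$ for maximal arity $r\ge2$. He also observed that convergence of the probabilities makes any constant absolute error achievable in constant time. For first-order sentences, convergence is the zero-one law of Glebskii et al. [5] and Fagin [4].

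Later work has strengthened the lower bound in two ways. For exact inference, Beame et al. [1] found a three-variable sentence whose model count is $\#\mathrm P_1$-complete, whereas two variables are tractable (Van den Broeck, Meert and Darwiche [15]). Kuželka [11] and Tóth et al. [13] have recently studied exact counting with unary functions and on ordered domains. For approximate inference, Jaeger [8] proved, under his original assumption, that constant error is intractable for weighted formulas. His basic construction amounts to conditioning on evidence that may be as unlikely as a single structure, and its equality-free version uses weights that depend on $n$.

These results do not say what happens at the scale $q^n$ of our example. In this paper we show that the transition from easy to hard inference occurs at this scale, and we find its exact position for each number of variables. Consider three variables and one uniformly random binary relation. Every query probability can then be computed in polynomial time with error $(29/30)^n$, that is, to about $0.0489n$ binary places. For any smaller base, there is a query for which the task is $\#\mathrm P_1$-hard. If NETIME $\neq$ ETIME, the same number also determines how rare a query or a piece of evidence must be before positivity tests and conditional probabilities become intractable.

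Several of our tools are borrowed. The encoding of computations with three variables follows Beame et al. [1]. Shelah and Spencer [12] and Kim et al. [9] interpret rich structure on small definable subsets of random graphs, and the latter also identify vertices by their neighbours in a small set. Random graphs conditioned on first-order sentences are studied by Demin and Zhukovskii [3]. Our algorithm refines the pebble game proof of the zero-one law by Kolaitis and Vardi [10]. The new ingredient is an analysis of successive failures of extension axioms, which gives matching upper and lower bounds.

## 2. Models and their thresholds

We first recall the framework of [7]. A *model representation system* associates with each representation $\Phi$ and each $n$ a distribution $P_n^\Phi$ on the structures with domain $\{0,\dots,n-1\}$. It *allows first-order conditioning* if it can represent the uniform distribution for every vocabulary, and can extend any model by a relation defined as an equality, a conjunction of two atoms, a negated atom, or an existentially quantified atom.

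By [7, Lemma 3], for each sentence $\phi$ such a system has a representation $\Phi$ and a unary symbol $\mathsf r$ for which $P_n^\Phi(\mathsf r(0))$ is the probability of $\phi$ under the uniform distribution. The inductive proof of that lemma uses conditioning on equality only for the equality atoms of $\phi$. We can therefore work with sentences.

The following data are fixed throughout:

- a finite vocabulary $S$ of relation symbols of positive arity, containing a symbol $\mathsf s$ of arity at least two;
- a rational probability in $(0,1)$ for each symbol;
- an integer $k\ge3$.

Under $P_n$, ground atoms are independently true with the probabilities of their symbols. Let $\pi$ be the probability of $\mathsf s$, and put

$$E(x,y):=\mathsf s(x,y,\dots,y),\quad t:=k-1,\quad \lambda:=\min(\pi,1-\pi),\quad \tau:=\pi^2+(1-\pi)^2 .$$

Note that $\tau\le1-\lambda$. With two variables, exact inference is polynomial [1,15]. It is also polynomial if all symbols are unary, by summing over the numbers of elements satisfying each combination of predicates.

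We write $\mathrm{FO}^k$ for first-order logic with equality and $k$ reusable variables. Unary and binary relations defined in $\mathrm{FO}^k$ can be substituted into an $\mathrm{FO}^k$ formula without leaving $\mathrm{FO}^k$, by permuting variable names.

Domain sizes are always given in unary. Let $\mathrm{NONZERO}(\phi):=\{n\mid P_n(\phi)>0\}$. The class $\#\mathrm P_1$ (Valiant [14]) consists of the functions counting accepting paths of nondeterministic polynomial-time machines on unary inputs. Hardness refers to polynomial-time Turing reductions.

To define the threshold, we need to describe how one element can be related to a few others. Call an atom *visible* if it has at most $k$ distinct arguments. For a finite set $X\subseteq\mathbb N$ and a placeholder $z$, a *type over $X$* is a truth assignment to the visible atoms that contain $z$ and have all their arguments in $X\cup\{z\}$.

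We regard types as events in the product space of atoms containing $z$, and call the probability $w(\cdot)$ of such an event its *weight*. In a random structure, the elements outside $X$ have independent types over $X$, each distributed according to $w$. A type over $X$ is *omitted* if no element outside $X$ has it. Every extension of an omitted type is omitted.

With $k$ variables one can say that a type over $t$ elements is omitted. If there is only one such tuple, its members become definable, and the variables are free to be used again. The next definition measures the least cost of repeating this step indefinitely.

**Definition 1.** A *cascade* is a finite or infinite sequence $(B_1,p_1),(B_2,p_2),\dots$ in which the *blocks* $B_i$ are disjoint sets of size $t$, each $p_i$ is a type over $D_i:=B_1\cup\dots\cup B_i$, and no $p_i$ extends an earlier one. Thus the $p_i$ are disjoint events. We set $D_0:=\emptyset$ and

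$$\sigma:=\inf\sum_{i\ge1}w(p_i),\qquad \theta:=1-\sigma,$$

where the infimum ranges over all infinite cascades.

**Lemma 2.** *Every cascade of length $j\ge1$ has an infinite continuation with*

$$\sum_{i>j}w(p_i)\le\frac{\lambda^2}{3}\,w(p_j).\tag{1}$$

*The infimum in Definition 1 is attained, and $\tau<\theta<1$.*

**Proof.** Given $p_i$, flip an atom $E(z,c)$ with $c\in B_i$. The resulting type is disjoint from $p_1,\dots,p_i$ and has weight at most $w(p_i)(1-\lambda)/\lambda$. Extend it to a new block $B_{i+1}$, giving a value of probability $\lambda$ to each of the $2t\ge4$ atoms $E(z,c'),E(c',z)$ with $c'\in B_{i+1}$. Then

$$w(p_{i+1})\le\lambda^3(1-\lambda)\,w(p_i)\le\frac{\lambda^2}{4}\,w(p_i),$$

and summation gives (1).

By renaming we may fix the blocks. The infinite cascades then form a closed subset of a product of finite sets. Their total weight is continuous, because $w(p_i)\le(1-\lambda)^{2it}$. Hence the infimum is attained and positive. Starting with $w(p_1)\le\lambda^4$ gives $\sigma<\lambda$, so $\theta>1-\lambda\ge\tau$. □

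Under the uniform distribution all infinite cascades have the same weight. If a type over $d$ elements has $\nu(d)$ atoms, then

$$\theta=1-\sum_{i\ge1}2^{-\nu(i(k-1))}.$$

For a single binary relation, $\nu(d)=2d+1$, and so

$$\theta=1-\frac1{2(4^{k-1}-1)}.\tag{2}$$

This is $29/30$ for $k=3$ and $125/126$ for $k=4$.

## 3. Complexity: Below the threshold

Our main lower bound is the following. Section 4 shows that the condition $q<\theta$ is optimal.

**Theorem 3.** *Let $S$, the atom probabilities and $k\ge3$ be as in Section 2, and let $0<q<\theta$.*

(a) *If* NETIME $\neq$ ETIME, *there is an $\mathrm{FO}^k$ sentence $\phi$ over $S$ such that $P_n(\phi)\in\{0\}\cup[q^n,1]$ for all $n$, and $\mathrm{NONZERO}(\phi)\notin\mathrm P$.*

(b) *There is an $\mathrm{FO}^k$ sentence $\phi^\circ$ over $S$ without equality such that computing $P_n(\phi^\circ)$ with absolute error at most $q^n$ is $\#\mathrm P_1$-hard.*

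Since (2) tends to $1$ as $k$ grows, we obtain the following strengthening of [7, Theorem 4].

**Corollary 4.** *Let $\mathbf M$ allow first-order conditioning, and let $\varepsilon>0$. If* NETIME $\neq$ ETIME, *there is a representation $\Phi$ in $\mathbf M$ such that $P_n^\Phi(\mathsf r(0))$ is always either $0$ or at least $2^{-\varepsilon n}$, and no polynomial-time algorithm decides which. Without any complexity assumption, and even if conditioning on equality is unavailable, there is a $\Phi$ for which computing $P_n^\Phi(\mathsf r(0))$ with error $2^{-\varepsilon n}$ is $\#\mathrm P_1$-hard.*

In the proof, a cascade makes a set of about $n^{1/3}$ elements definable. We place a computation on this set, which costs only a factor $2^{-o(n)}$ in probability. We then tie the size of the set to $n$ by a condition that costs very little per remaining element.

Two lemmas prepare the construction. The first is the usual tableau encoding (cf. [1]). For $M\ge2$, write $\ell:=\lceil3\log_2M\rceil$.

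**Lemma 5.** *For every $f\in\#\mathrm P_1$ there are an integer $d\ge1$, an $\mathrm{FO}^3$ sentence $\psi$ over binary symbols $\mathsf r_1,\dots,\mathsf r_b$, and an $\mathrm{FO}^3$ formula $\mathsf{seg}(u,v)$ with the following properties. One of the symbols, written $<$, is a linear order in every model of $\psi$. For all large $M$, the number of models on $M$ elements is $M!\,g(M)$, where*

$$g(M):=f(\lfloor M^{1/d}\rfloor).$$

*When such a model is identified with $\{0,\dots,M-1\}$ by its order, $\mathsf{seg}(u,v)$ holds iff $u=i\ell\le v<(i+1)\ell$ for some $0\le i<\ell$.*

We call these $\ell$ intervals of length $\ell$ the *segments*.

**Proof.** Consider a one-tape nondeterministic machine that reads $M-1$ in binary and runs the machine for $f$ on $\lfloor M^{1/d}\rfloor$. On each accepting path it finally marks the cells $0,\ell,\dots,\ell^2$. It has $g(M)$ accepting paths. For suitable $d$ and large $M$, every path takes fewer than $M$ steps.

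The sentence $\psi$ says that $<$ is a linear order and that $\mathsf{bit}(x,y)$ is the $y$th binary digit of $x$. For the latter it requires all digits of the least element to be zero, and

$$\mathsf{bit}(x+1,y)\leftrightarrow\bigl(\mathsf{bit}(x,y)\oplus\forall z\,(z<y\to\mathsf{bit}(x,z))\bigr)$$

whenever $x$ has a successor.

For each possible content of a tape cell, a binary symbol says that cell $y$ has this content at time $x$. The content includes the state and the chosen transition if the head is present. The sentence requires exactly one content per cell and time, an initial configuration holding the digits of the greatest element, legal transitions, and acceptance at the last time. Halting configurations repeat.

Shifting an argument of a binary relation to its successor or predecessor is definable in $\mathrm{FO}^3$, so all these conditions are in $\mathrm{FO}^3$. For each of the $M!$ orders, the models correspond bijectively to accepting paths. Finally, $\mathsf{seg}(u,v)$ says that, at the last time, $u$ is the greatest marked cell not exceeding $v$ and some marked cell exceeds $v$. □

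The second lemma will ensure that the blocks of a cascade are unlikely to have competitors. Fix an enumeration $\boldsymbol c_i$ of each block $B_i$. For a tuple $\boldsymbol x$ of $t$ distinct elements outside $D_{i-1}$, let $p_i[\boldsymbol x]$ be $p_i$ with $\boldsymbol c_i$ replaced by $\boldsymbol x$.

**Lemma 6.** *For every $q<\theta$ there are a cascade of finite length $J\ge1$, a type $p^*$ over $D_J$ disjoint from $p_1,\dots,p_J$, and $\delta>0$, such that the complement $\Omega$ of $p_1\cup\dots\cup p_J\cup p^*$ satisfies:*

(a) *its weight $\alpha:=w(\Omega)$ lies in $(q,\theta)$;*

(b) *$w(p_i[\boldsymbol x]\cap\Omega)\ge\delta$ whenever $i\le J$ and $\boldsymbol x$ is a tuple as above that does not enumerate $B_i$.*

**Proof.** Take an infinite cascade of weight $\sigma$. By its minimality and Lemma 2, it satisfies (1) for every $j\ge1$. For given $J$, obtain $p^*$ from $p_J$ by flipping one atom $E(z,c)$ with $c\in B_J$. Then

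$$\lambda w(p_J)\le w(p^*)\le(\lambda^{-1}-1)\,w(p_J).$$

Together with (1), this shows that $\alpha<\theta$ and that $\alpha\to\theta$ as $J\to\infty$. Choose $J$ so that (a) holds.

For (b), choose $c\in B_i$ not occurring in $\boldsymbol x$. The type $p_i[\boldsymbol x]$ has weight $w(p_i)$ and does not mention $c$. It is disjoint from $p_1,\dots,p_{i-1}$, since it agrees with $p_i$ over $D_{i-1}$.

If $i=J$, require in addition that both $E(z,c)$ and $E(c,z)$ disagree with $p_J$. This excludes $p_J$ and $p^*$, and leaves weight at least $\lambda^2w(p_J)$.

If $i<J$, require that $E(z,c)$ disagree with $p_i$. This excludes $p_i$ and leaves weight at least $\lambda w(p_i)$. The types still to be excluded have total weight

$$\sum_{h=i+1}^Jw(p_h)+w(p^*)\le\lambda^{-1}\sum_{h>i}w(p_h)\le\frac\lambda3\,w(p_i).$$

Thus $\delta:=\lambda^2\min_{i\le J}w(p_i)$ suffices. □

**Proof of Theorem 3.** Increasing $q$ strengthens both claims, so assume $q>\tau$. Let $f\in\#\mathrm P_1$, and take the data of Lemmas 5 and 6. Choose a positive integer $K$ with

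$$(6K)^{-1/K}>\max(q/\alpha,\;1-\delta).\tag{3}$$

A *colour* is a vector in $\{0,1\}^H$. A random colour has independent entries, each equal to $1$ with probability $\pi$. Reserve $b+2$ colours, and let $\kappa$ be the probability that $K$ independent random colours are distinct and unreserved. Every colour has probability at most $(1-\lambda)^H$, so we can choose $H$ such that $\kappa\ge1/2$. One more constant, $M_0$, will be chosen last.

*Step 1: the sentence.* We successively define tuples $\boldsymbol c_1,\dots,\boldsymbol c_J$, whose members we call *anchors* and identify with the elements of $D_J$. Given the earlier tuples, let $\gamma_i(\boldsymbol x)$ say that

- $x_1,\dots,x_t$ are distinct and lie outside $D_{i-1}$;
- for $j\ne j'$, $E(x_j,x_{j'})$ holds iff $j<j'$;
- $p_i[\boldsymbol x]$ is omitted.

The sentence $\phi$ is the conjunction of six conditions.

**(A1)** Each $\gamma_i$ has exactly one solution, called $\boldsymbol c_i$.

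**(A2)** Exactly $H$ non-anchors have type $p^*$, and on distinct pairs $E$ orders them linearly.

Call these elements the *markers* $a_1,\dots,a_H$. Each remaining element $x$ has the colour $(E(a_h,x))_{h\le H}$. Let $V,Z_0,\dots,Z_b$ be the classes of the reserved colours, and let $O$ be the set of elements with unreserved colours.

**(A3)** For $0\le i\le b$, the restriction of $E$ to $Z_i\times V$ is the graph of a bijection. Write $v^i$ for the element of $Z_i$ matched to $v$. For $i\ge1$, $x\in Z_0$ and $y\in Z_i$, exactly one of $E(x,y)$ and $E(y,x)$ holds.

**(A4)** With $\mathsf r_i(u,v)$ interpreted as $E(u^0,v^i)$, the set $V$ is a model of $\psi$ of size $M\ge M_0$.

**(A5)** For every $x\in O$, each segment of $V$ contains a $v$ for which $E(x,v)$ and $E(v,x)$ differ.

The value of $E(x,v)$ at the first such $v$ gives one binary digit per segment. These $\ell$ digits, least significant first, form the *address* of $x$.

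**(A6)** The set of addresses occurring in $O$ is nonempty and closed under adding $1$ modulo $2^\ell$. Distinct elements of $O$ with the same address have distinct colours, and exactly $K$ colours occur at each occurring address.

*Step 2: counting variables.* Apart from references to earlier anchors, $\gamma_i$ uses the $k$ variables $\boldsymbol x,z$. Inductively, each earlier anchor is defined by an $\mathrm{FO}^k$ formula with one free variable, namely a projection of some $\gamma_h$. A visible atom has at most $k$ distinct arguments. Its anchors can therefore be introduced by existential quantifiers directly in front of it, using variables that do not occur in that atom. Uniqueness of the solution of $\gamma_i$ is expressed by uniqueness for each projection. Thus (A1), and having type $p^*$, are expressible in $\mathrm{FO}^k$.

Three variables suffice to express bijections, linear orders, fixed positions in an order, and fixed bounds on its length. The relation $\mathsf r_i(u,v)$ is defined by

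$$\exists y\,\bigl(Z_0(y)\wedge E(y,u)\wedge\exists u\,(Z_i(u)\wedge E(u,v)\wedge E(y,u))\bigr).$$

This covers (A2)–(A4). With $<$ and $\mathsf{seg}$ interpreted on $V$, condition (A5) also needs only three variables. For (A6), put

$$\begin{aligned}
\mathsf{prec}(y,v)&:=y<v\wedge\exists u\,(\mathsf{seg}(u,y)\wedge\mathsf{seg}(u,v)),\\
\mathsf{one}(x,v)&:=E(x,v)\wedge\neg E(v,x)\wedge\forall y\,\bigl(\mathsf{prec}(y,v)\to(E(x,y)\leftrightarrow E(y,x))\bigr),\\
\mathsf{digit}(x,u)&:=\exists v\,(\mathsf{seg}(u,v)\wedge\mathsf{one}(x,v)),\\
\mathsf{carry}(x,u)&:=\forall v\,\bigl((\mathsf{seg}(v,v)\wedge v<u)\to\mathsf{digit}(x,v)\bigr),\\
\mathsf{next}(x,y)&:=\forall u\,\bigl(\mathsf{seg}(u,u)\to(\mathsf{digit}(y,u)\leftrightarrow(\mathsf{digit}(x,u)\oplus\mathsf{carry}(x,u)))\bigr).
\end{aligned}$$

The formula $\mathsf{next}$ expresses addition of $1$, and deleting the carry gives equality of addresses. The number of colours at the address of $x$ is determined by finitely many formulas, each saying that some $y\in O$ of a given colour has that address. Hence $\phi\in\mathrm{FO}^k$.

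*Step 3: the probability of $\phi$.* By (A6), every address occurs exactly $K$ times. A model with $|V|=M$ therefore has $|O|=N:=K2^\ell$, and its size is

$$n(M):=Jt+H+(b+2)M+N.$$

This function is strictly increasing, and $M^3\le N\le n(M)=\mathrm O(M^3)$. We have $P_n(\phi)=0$ unless $n=n(M)$ for some $M\ge M_0$. Fix such an $n$.

A *layout* specifies the list of anchors, the list of markers, and a partition of the other elements into $V,Z_0,\dots,Z_b$ of size $M$ and $O$ of size $N$. There are $L=n!/(M!^{\,b+2}N!)$ layouts, and each model of $\phi$ determines one. For a fixed layout, consider three events.

- $F$: each $\boldsymbol c_i$ is ordered as $\gamma_i$ requires, no anchor in a later block has type $p_i$, the markers have type $p^*$, and all other non-anchors have types in $\Omega$.
- $G$: the markers are ordered as listed, the sets $V,Z_0,\dots,Z_b$ have their reserved colours, the colours on $O$ are unreserved, and (A3)–(A6) hold for these sets.
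- $R$: some $\gamma_i$, evaluated with the earlier anchors of the layout, has a solution other than $\boldsymbol c_i$.

Under $F$, each $\boldsymbol c_i$ solves $\gamma_i$ with these parameters. By induction on $i$, the models of $\phi$ with this layout are exactly the structures in $(F\cap G)\setminus R$.

First,

$$P_n(F)=C_1\,\alpha^{(b+2)M+N}$$

for a rational constant $C_1$. To see that $C_1>0$, give each anchor in $B_i$, for $i\ge2$, the restriction of $p_i$ as its type over $D_{i-1}$. These prescriptions avoid all earlier $p_h$. They concern disjoint sets of atoms, and none concerns the ordering within a block.

The event $G$ depends only on atoms $E(x,y)$ for distinct non-anchors $x,y$, so it is independent of $F$. We claim that $P_n(G)=g(M)\Gamma$, where

$$\begin{aligned}
\Gamma={}&C_2\,C_3^M\cdot\bigl(M!\,\pi^M(1-\pi)^{M^2-M}\bigr)^{b+1}\cdot M!\,\bigl(\pi(1-\pi)\bigr)^{bM^2}\\
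&\cdot(1-\tau^\ell)^{\ell N}\cdot\frac{N!}{K!^{\,2^\ell}\,2^{\ell N}}\cdot\kappa^{2^\ell}.
\end{aligned}$$

Here $C_2,C_3$ are positive rational constants that account for the order of the markers and the reserved colours. The next factor accounts for the bijections. Given these, each of the $M!\,g(M)$ models of $\psi$ prescribes one true and one false atom for each of $bM^2$ pairs.

Given that model, the factor $(1-\tau^\ell)^{\ell N}$ is the probability of (A5). Conditional on (A5), all digits are independent and fair, since the two kinds of disagreement are equally likely. This is von Neumann's method for removing bias [16]. The fraction is thus the probability that each address occurs $K$ times. The last factor accounts for the colours on $O$, which proves the claim.

The bounds $N!\ge(N/\mathrm e)^N$ and $K!\le3K(K/\mathrm e)^K$ show that the fraction is at least $(3K)^{-N/K}$. Since $M^2=\mathrm o(N)$ and $\ell\tau^\ell\to0$, we obtain

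$$\Gamma\ge2^{-\mathrm o(N)}(6K)^{-N/K}.\tag{4}$$

To bound $R$, condition on $F$. A nontrivial permutation of $\boldsymbol c_i$ violates the ordering requirement, so a competing tuple $\boldsymbol x$ does not enumerate $B_i$. The elements of $O$ outside $\boldsymbol x$ have independent types over $D_J\cup\boldsymbol x$, each distributed as $w(\cdot\mid\Omega)$. By Lemma 6(b), each has type $p_i[\boldsymbol x]$ with probability at least $\delta$. Hence

$$P_n(R\mid F)\le Jn^t(1-\delta)^{N-t}.\tag{5}$$

Put $W:=L\,P_n(F)\,\Gamma$. The formulas above compute this rational number in time polynomial in $M$, and none of them depends on $M_0$. By (3)–(5) and $q>\tau$, we can choose $M_0$ so that, for all $M\ge M_0$, Lemma 5 applies and

$$P_n(R\mid F)\le\Gamma/4,\qquad W\ge16q^n,\qquad n^2\tau^n\le q^n.$$

Summing over layouts now gives

$$\bigl(g(M)-\tfrac14\bigr)W\le P_n(\phi)\le g(M)\,W.\tag{6}$$

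*Step 4: the reductions.* If NETIME $\neq$ ETIME, there is a unary language $A\in\mathrm{NP}\setminus\mathrm P$ (Book [2]). Let $f$ count the accepting paths of a nondeterministic polynomial-time machine for $A$. By (6), every nonzero value of $P_n(\phi)$ is at least $q^n$. For large $m$, we have $m\in A$ iff $n(m^d)\in\mathrm{NONZERO}(\phi)$. This proves (a).

For (b), take a $\#\mathrm P_1$-complete function $f$ [1, Theorem 3.1]. Obtain $\phi^\circ$ from $\phi$ by replacing each atom $x=y$ with $\forall z\,(E(x,z)\leftrightarrow E(y,z))$, where $z$ is a third variable. Two distinct elements satisfy this formula with probability $\tau^n$, so

$$|P_n(\phi^\circ)-P_n(\phi)|\le n^2\tau^n.\tag{7}$$

Let $M=m^d\ge M_0$ and $n=n(M)$. An estimate of $P_n(\phi^\circ)$ with error $q^n$ lies within $W/8$ of $P_n(\phi)$. By (6), its quotient by $W$ lies within $3/8$ of $g(M)=f(m)$, and rounding recovers $f(m)$. □

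Equality is necessary in part (a): as noted in [7], the set $\mathrm{NONZERO}(\phi)$ is upward closed when $\phi$ has no equality. The hardness in part (b) gives intractability under the weakest possible assumption. Indeed, after clearing denominators, $P_n(\phi)$ is a $\#\mathrm P_1$ function, so exact inference is polynomial if $\#\mathrm P_1\subseteq\mathrm{FP}$.

## 4. Approximate inference

We now show that the lower bounds stop exactly at $\theta$. At that precision every query probability has a closed form.

**Theorem 7.** *In the setting of Section 2, for every $\mathrm{FO}^k$ sentence $\phi$ there are a number $0<\beta<\theta$, finitely many rationals $\beta_i\in(0,1]$, and polynomials $Q_i$ with rational coefficients, such that*

$$P_n(\phi)=\sum_iQ_i(n)\,\beta_i^{\,n}+\mathrm O(\beta^n).\tag{8}$$

*In particular, $P_n(\phi)$ can be computed with absolute error $\theta^n$ in polynomial time. If $P_n(\phi)\in\{0\}\cup[\theta^n,1]$ for all $n$, then $\mathrm{NONZERO}(\phi)\in\mathrm P$.*

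**Proof.** Let $\rho$ be the quantifier rank of $\phi$. We consider only structures with at least $(\rho+1)t$ elements.

*Step 1: discarding rare structures.* Call a structure *regular* if, for every set $X$ of at most $(\rho+1)t$ elements, the omitted types over $X$ have total weight at most $\sigma$.

A given set $T$ of types over $X$ is omitted with probability $(1-w(T))^{n-|X|}$. There are polynomially many pairs $(X,T)$ to consider, and $w(T)$ ranges over a finite set independent of $n$. The values exceeding $\sigma$ are therefore bounded away from it. Hence, for some $0<\beta_0<\theta$,

$$P_n(\text{not regular})=\mathrm O(\beta_0^n).\tag{9}$$

*Step 2: uniqueness of gaps.* A *gap over $D$* is a set $B$ of $t$ elements, disjoint from $D$, such that some type over $D\cup B$ is omitted although its restriction to $D$ is not. A *chain* is a possibly empty sequence $B_1,\dots,B_j$, with $j\le\rho$, in which each $B_i$ is a gap over $D_{i-1}=B_1\cup\dots\cup B_{i-1}$. Any types $p_1,\dots,p_j$ witnessing these gaps form a cascade, because extensions of omitted types are omitted.

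We claim that, in a regular structure, a chain of length $j<\rho$ has at most one next block. Suppose $B\ne B'$ are gaps over $D_j$, with witnesses $p,p'$ and $w(p)\le w(p')$. Both witnesses are disjoint from $p_1,\dots,p_j$. For $c\in B\setminus B'$, the atom $E(z,c)$ is fixed by $p$ and not mentioned by $p'$. Thus $w(p'\setminus p)\ge\lambda w(p)$. The omitted types over $D_j\cup B\cup B'$ consequently have weight at least

$$\sum_{i\le j}w(p_i)+w(p)+\lambda w(p).$$

This exceeds $\sigma$, by Lemma 2 applied to the cascade ending in $(B,p)$. Since $|D_j\cup B\cup B'|\le(\rho+1)t$, it contradicts regularity.

A regular structure therefore has a unique longest chain, and its chains are exactly the initial segments of that chain.

*Step 3: the longest chain determines the truth of $\phi$.* For any sequence of $j\le\rho$ disjoint sets of size $t$, list their union $D_j$ block by block, each block in increasing order. The *profile* of the sequence records $j$, the visible atoms true on this list, and the types over the list that are not omitted. All are recorded in terms of positions in the list, so there are finitely many profiles.

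A profile determines which types over any subset of $D_j$ are omitted, since it describes both the elements inside $D_j$ and the types occurring outside. It therefore determines whether the sequence is a chain, as well as the profiles of its initial segments.

Let $\mathcal M,\mathcal M'$ be regular structures whose longest chains have the same profile. We show that they agree on $\phi$. Identify the two chains, let $j$ be their length, and put $D_i:=D_j$ for $j<i\le\rho$. By the pebble game theorem (Immerman [6]), it suffices that Duplicator wins the game with $k$ pairs of pebbles and $\rho$ rounds.

With $i$ rounds left, she maintains this invariant: the identity on $D_i$, together with the pebbled pairs, is an injective map preserving the truth values of visible atoms. The invariant holds initially. It makes the pebbled pairs a partial isomorphism, since all atoms on at most $k$ elements are visible.

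Suppose $i\ge1$ and, by symmetry, that Spoiler moves a pebble to $x$ in $\mathcal M$. Let $U,U'$ be the sets carrying the other pebbles, so that $|U|=|U'|\le t$. If $x\in D_i\cup U$, Duplicator follows the existing map. Otherwise, let $p$ be the type of $x$ over $D_{i-1}\cup U$, and let $p'$ be its image over $D_{i-1}\cup U'$. Any element of type $p'$ is a reply that preserves the invariant.

Assume that $p'$ is omitted in $\mathcal M'$. Its restriction to $D_{i-1}$ is realized by $x$ in $\mathcal M$, so that restriction is not omitted in $\mathcal M'$ either. Enlarge $U'\setminus D_{i-1}$ to a set $B$ of $t$ elements disjoint from $D_{i-1}$. Any extension of $p'$ witnesses that $B$ is a gap over $D_{i-1}$ in $\mathcal M'$.

If $i>j$, this contradicts the choice of a longest chain. If $i\le j$, then $B=B_i$ by Step 2, so $U'\subseteq D_i$. The invariant then gives $U=U'$ and $p=p'$. This is a type over a subset of $D_j$ that is omitted in only one of the structures, contradicting equality of the profiles. Hence Duplicator always has a reply.

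*Step 4: summing over chains.* For a chain $C$ in any structure, let $\mathrm{val}(C)=1$ if its profile is that of the longest chain of some regular model of $\phi$, and let $\mathrm{val}(C)=0$ otherwise. Let $C^-$ be $C$ without its last block, with the convention $\mathrm{val}(C^-)=0$ for the empty chain. Define the random variable

$$Y:=\sum_{\text{chains }C}\bigl(\mathrm{val}(C)-\mathrm{val}(C^-)\bigr).$$

On a regular structure the sum telescopes by Step 2, and equals the truth value of $\phi$ by Step 3. On every structure, $|Y|\le(\rho+1)n^{\rho t}$. By (9), the expectation of $Y$ differs from $P_n(\phi)$ by $\mathrm O(\beta^n)$ for any $\beta\in(\beta_0,\theta)$.

Each summand depends only on a profile. The number of sequences of $j$ disjoint blocks is the polynomial $n(n-1)\cdots(n-jt+1)/t!^{\,j}$. Consider a profile of length $j$ whose set of non-omitted types is $T$. By inclusion-exclusion, a fixed sequence has this profile with probability equal to a rational constant times

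$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,w(T')^{\,n-jt}.$$

Summing over the finitely many profiles of chains gives (8).

The finite sum in (8) can be evaluated exactly in polynomial time. Its error is less than $\theta^n/2$ for all but finitely many $n$, and the exceptional values can be stored in a table. Both algorithmic claims follow. □

The same threshold governs inference from unlikely evidence.

**Corollary 8.** *In the setting of Section 2, the following hold.*

(a) *For $\mathrm{FO}^k$ sentences $\phi,\eta$, a polynomial-time algorithm computes $P_n(\phi\mid\eta)$ with exponentially small absolute error on those $n$ for which $P_n(\eta)\ge\theta^n$.*

(b) *If $0<q<\theta$ and* NETIME $\neq$ ETIME, *there are equality-free $\mathrm{FO}^k$ sentences $\phi,\eta$, with $P_n(\eta)\ge q^n$ for all large $n$, such that no polynomial-time algorithm computes $P_n(\phi\mid\eta)$ within any fixed error less than $1/2$.*

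**Proof.** For (a), apply (8) to $\phi\wedge\eta$ and to $\eta$, and divide. The error is $\mathrm O((\beta/\theta)^n)$ for some $\beta<\theta$.

For (b), assume $q>\tau$ and take the data of Lemma 6. Let $\chi$ say that (A1) holds and that $p^*$ is omitted. For some $C>0$ and all large $n$,

$$C\alpha^n\le P_n(\chi)\le n^{Jt}\alpha^{n-Jt}.$$

The upper bound is a union bound over the anchors. For the lower bound, fix the anchors and repeat the calculation of $P_n(F)$ and the estimate (5), with $O$ consisting of all non-anchors.

Now take $\phi$ from Theorem 3(a) for a base in $(\alpha,\theta)$, and put $\eta:=\phi\vee\chi$. Then $P_n(\phi\mid\eta)$ is $1-\mathrm o(1)$ on $\mathrm{NONZERO}(\phi)$ and $0$ for all other large $n$. Removing equality as in (7) changes the numerator and denominator by at most $n^2\tau^n=\mathrm o(\alpha^n)$. An approximation within a fixed error less than $1/2$ would therefore decide $\mathrm{NONZERO}(\phi)$ for all large $n$. □

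## 5. Conclusion

Jaeger's lower bound persists, under his assumption, when every nonzero query probability is at least $2^{-\varepsilon n}$. Approximation at this precision is $\#\mathrm P_1$-hard even without equality. For independent base relations, not all unary, and $k\ge3$ variables, the boundary is exact: unless $\#\mathrm P_1\subseteq\mathrm{FP}$, all queries can be answered in polynomial time with error $q^n$ if and only if $q\ge\theta$.

The lower bounds apply to every system with first-order conditioning. The matching algorithm concerns relations defined by first-order formulas from independent ones, and its constants may grow rapidly with the query. We do not know whether a comparable threshold exists for systems with other combination functions, such as the mean.

## References

[1] P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu, Symmetric weighted first-order model counting, in: Proc. PODS, 2015, pp. 313–328.

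[2] R.V. Book, Tally languages and complexity classes, Inform. and Control 26 (1974) 186–193.

[3] D. Demin, M. Zhukovskii, First order complexity of finite random structures, arXiv:2402.02567, 2024.

[4] R. Fagin, Probabilities on finite models, J. Symbolic Logic 41 (1976) 50–58.

[5] Y.V. Glebskii, D.I. Kogan, M.I. Liogon'kii, V.A. Talanov, Range and degree of realizability of formulas in the restricted predicate calculus, Cybernetics 5 (1969) 142–154.

[6] N. Immerman, Upper and lower bounds for first order expressibility, J. Comput. System Sci. 25 (1982) 76–98.

[7] M. Jaeger, On the complexity of inference about probabilistic relational models, Artificial Intelligence 117 (2000) 297–308.

[8] M. Jaeger, Lower complexity bounds for lifted inference, Theory Pract. Log. Program. 15 (2015) 246–263.

[9] J.H. Kim, O. Pikhurko, J. Spencer, O. Verbitsky, How complex are random graphs in first order logic?, Random Structures Algorithms 26 (2005) 119–145.

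[10] P.G. Kolaitis, M.Y. Vardi, Infinitary logics and 0-1 laws, Inform. and Comput. 98 (1992) 258–294.

[11] O. Kuželka, Unary functions, automorphisms, and unlabeled first-order model counting, arXiv:2608.30580, 2026.

[12] S. Shelah, J. Spencer, Zero-one laws for sparse random graphs, J. Amer. Math. Soc. 1 (1988) 97–115.

[13] J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, O. Kuželka, Weighted first-order model counting over ordered domains, arXiv:2608.10877, 2026.

[14] L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979) 410–421.

[15] G. Van den Broeck, W. Meert, A. Darwiche, Skolemization for weighted first-order model counting, in: Proc. KR, 2014.

[16] J. von Neumann, Various techniques used in connection with random digits, National Bureau of Standards Applied Mathematics Series 12 (1951) 36–38.
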